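# The Total Mass of a Marginal Factorization and Its Application

Claude

*Autonomous unpublished manuscript*

A Bayesian network determines a quotient of marginals, its intrinsic factorization, and this quotient sums to one whichever distribution supplies the marginals. This article asks what other quotients of marginals sum to, allowing real exponents. On fixed domains, the total mass is bounded exactly when the denominators can be absorbed by the numerators. We determine the quotients that never gain mass, and show that only intrinsic factorizations always preserve it. The main result determines the absorbable quotients that never lose mass: they are intrinsic factorizations modified by information inequalities on the cliques of chordal blocks. As an application, we characterize the directed graphs, cycles allowed, whose product of conditional distributions never loses mass.

## 1. INTRODUCTION

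A Bayesian network expresses a joint probability distribution (jpd) as a product of conditional probability distributions (CPDs), one for each node of a directed acyclic graph (DAG). Wu and Wong [1] rewrote each CPD as a ratio of marginals and canceled equal terms. They called the result the *intrinsic factorization*, proved that it characterizes the DAG up to equivalence, and studied how its denominators can be *absorbed* by its numerators to give CPDs again.

If the marginals of any positive jpd are inserted into an intrinsic factorization, the result sums to one, even when that jpd has none of the independencies of the network. Other quotients in common use lack this property. Examples are Kirkwood's superposition [2], the pseudolikelihood [3], and the product of the CPDs of a dependency network [4]. We ask which quotients can gain mass and which can lose it, a question that does not seem to have been studied in general. Gain turns out to be governed by absorption and a single entropy inequality. Loss is the harder half: we show that an absorbable quotient that never loses mass must be built on a Bayesian network, although no graph is assumed.

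Section 2 fixes the terminology. Section 3 contains the characterizations, Section 4 applies them to directed graphs with cycles, and Section 5 states what remains open.

## 2. BACKGROUND

Let $U$ be a finite set of variables with finite nonempty domains. A marginal $p(S)$ of a jpd $p$ is regarded as a function on the configurations of $U$. We put $p(\emptyset)=1$ and $p(S|T)=p(S\cup T)/p(T)$. The entropy of $q(S)$ is $H_q(S)$, and the Kullback–Leibler divergence of $q(S)$ from $p(S)$ is $D_S(q\|p)$. An *information inequality* is a linear inequality among entropies that holds for all jpds on all finite domains.

**Definition 1.** A *marginal factorization* is an expression

$$F(p)=\prod_{\emptyset\ne S\subseteq U}p(S)^{u(S)},\qquad\text{where } u(S)\in\mathbb R\ \text{ and }\ \sum_{S\ni a}u(S)=1\ \text{ for all } a\in U. \tag{1}$$

For a positive jpd $p$, its *total mass* $Z(p)$ is the sum of $F(p)$ over all configurations. We say that $F$ *never gains mass* if $Z(p)\le1$ for all positive $p$ on all finite domains, and that it *never loses mass* if $Z(p)\ge1$ for all such $p$.

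The condition on $u$ says that $F(p)=p$ whenever the variables are independent.

**Definition 2.** An *absorption* of $F$ is a way of rewriting it, with the same net exponents, as

$$F(p)=\prod_k p(Y_k|X_k)^{w_k},\qquad X_k\subsetneq Y_k,\quad w_k>0. \tag{2}$$

If there is one, $F$ is *absorbable*.

By Equation 1, for each variable $a$ the weights $w_k$ with $a\in Y_k-X_k$ add up to one.

A *directed graph* has no loops but may contain both $\langle a,b\rangle$ and $\langle b,a\rangle$. It defines the absorbable factorization $\prod_a p(a|pa(a))$, where $pa(a)$ is the set of parents of $a$. For a DAG this is the intrinsic factorization.

**Example 1.** Consider a directed cycle on $k\ge3$ variables $c_i=\pm1$, with indices modulo $k$. For $k=3$ its factorization is Kirkwood's. Let $p=2^{-k}(1+\sum_i\varepsilon_ic_ic_{i+1})$ with small $\varepsilon_i$. Then $p(c_{i+1}|c_i)=(1+\varepsilon_ic_ic_{i+1})/2$ and $Z(p)=1+\varepsilon_1\cdots\varepsilon_k$. The cycle can therefore both gain and lose mass.

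The *skeleton* of a directed graph is its underlying undirected graph. A *v-structure* is a node together with two nonadjacent parents. A *clique* is any nonempty set of pairwise adjacent nodes. An edge of a DAG is *compelled* if it belongs to every equivalent DAG, and *reversible* otherwise.

**Definition 3.** A *block decomposition* of a DAG is a partition $K_1,K_2,\dots$ of $U$ such that, for each $j$:

(i) all nodes of $K_j$ have the same set $P_j$ of parents outside $K_j$, and $P_j\subseteq K_1\cup\dots\cup K_{j-1}$;

(ii) the DAG induced on $K_j$ has no v-structure.

We use three standard facts.

**(A)** Two DAGs are equivalent exactly when their skeletons and v-structures coincide [5]. Equivalent DAGs have the same intrinsic factorization [1].

**(B)** The skeletons of DAGs without v-structures are the chordal graphs, and the DAG can be chosen so that any given node has no parents. For such a DAG, $\prod_a p(a|pa(a))$ has the same marginal as $p$ on every clique. A nonempty chordal graph has a *simplicial* node, that is, one whose neighbors are pairwise adjacent [6].

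**(C)** In any DAG, the connected components formed by the reversible edges, suitably ordered, are a block decomposition [7].

## 3. THE TOTAL MASS OF MARGINAL FACTORIZATIONS—A CHARACTERIZATION OF GAIN AND LOSS

The mass equals one at the uniform jpd, is continuous on fixed domains, and is multiplicative when two independent jpds are paired variable by variable. Hence its set of values, over all domains, is one of

$$\{1\},\qquad(0,1],\qquad[1,\infty),\qquad(0,\infty).$$

This section decides which of these occurs for each absorbable factorization. We first review the related work.

### 3.1. Absorption, Imsets, and Entropy

Up to an affine change, the exponents of an intrinsic factorization form Studený's standard imset. His product formula describes when $F(p)=p$ for the larger class of structural imsets [8]. The closest work to ours is by Studený and Haws [9], who characterized standard imsets as the integer points of a polyhedron. The next lemma is their analysis of the "specific inequalities" of that polyhedron, in the language of absorption.

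**Lemma 1.** *$F$ is absorbable if and only if $\sum_{S\in\mathcal A}u(S)\ge0$ for every family $\mathcal A$ of nonempty sets that is closed under supersets. If $u$ is integral, the weights can be taken integral.*

**Proof.** Each factor in Equation 2 contributes $0$ or $w_k$ to the sum, so the condition is necessary. Conversely, give each denominator $X$ the demand $-u(X)$ and each numerator $Y$ the supply $u(Y)$, and let $Y$ serve $X$ when $X\subset Y$. For any set of denominators, the condition applied to the family of their supersets shows that the available supply covers their demand. By the supply–demand form of Hall's theorem [10], all demands can be met, integrally if the data are integral. Unused supply gives factors with $X_k=\emptyset$. ∎

Our other starting point is the Gibbs variational formula, used as in the duality between Brascamp–Lieb and entropy inequalities [11, 12]. Put

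$$g(q)=H_q(U)-\sum_Su(S)H_q(S),\qquad R_p(q)=\sum_Su(S)D_S(q\|p).$$

The divergence of $q$ from $F(p)/Z(p)$ equals $\log Z(p)-g(q)+R_p(q)$. Therefore

$$\log Z(p)=\max_q\,\{g(q)-R_p(q)\}, \tag{3}$$

where $q$ ranges over all jpds, positive or not, on the domains of $p$.

Say that $q$ *agrees* with $p$ on a pair $(X,Y)$, where $X\subsetneq Y$, if $q(Y)=q(X)\,p(Y|X)$. Given an absorption, the chain rule for divergence yields

$$R_p(q)=\sum_kw_k\,[D_{Y_k}(q\|p)-D_{X_k}(q\|p)]\ge0, \tag{4}$$

with equality exactly when $q$ agrees with $p$ on every $(X_k,Y_k)$. Ibinson, Linden, and Winter [13] showed that all linear inequalities among the divergences of marginals arise from this monotonicity.

### 3.2. Factorizations That Never Gain Mass

**Theorem 1.** *If $F$ is absorbable, then on any fixed domains*

$$\sup_pZ(p)=\exp\max_q g(q).$$

*Otherwise $Z$ is unbounded on any fixed domains with at least two values each.*

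**Proof.** In the absorbable case, Equations 3 and 4 give $g(p)\le\log Z(p)\le\max_qg(q)$. The formula follows because $g$ is continuous and positive jpds are dense.

Otherwise, take a family $\mathcal A$ violating Lemma 1, and call one value of each variable $0$. Give a configuration weight $\varepsilon$ if its set of zero variables lies in $\mathcal A$, and weight $1$ if not. Normalize to obtain $p$. As $\varepsilon\to0$, the value of $p(S)$ at the zero configuration has order $\varepsilon$ for $S\in\mathcal A$ and order $1$ for $S\notin\mathcal A$. The value of $F(p)$ there has order $\varepsilon^{\sum_{S\in\mathcal A}u(S)}$, which tends to infinity. ∎

**Example 2.** Suppose a directed graph has a cycle. Let $q$ make the variables on that cycle equal to one fair bit and all others constant. Then $g(q)=\log2$, so $\sup Z\ge2$ already for binary variables.

**Theorem 2.** *(a) $F$ never gains mass if and only if it is absorbable and $H(U)\le\sum_Su(S)H(S)$ is an information inequality.*

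*(b) If $F$ has integer exponents and never gains mass, it is the intrinsic factorization of a DAG.*

*(c) $F$ neither gains nor loses mass if and only if it is the intrinsic factorization of a DAG.*

**Proof.** Part (a) follows from Theorem 1.

For (b), take an integral absorption. Its weights equal one and the sets $Y_k-X_k$ partition $U$. The chain rule splits each factor into CPDs of single variables, so $F$ is the factorization of a directed graph. This graph is acyclic by Example 2. (This step parallels the argument in Ref. 9.)

For (c), an intrinsic factorization clearly has mass one. Conversely, fix $S\neq\emptyset$, let all variables take the values $\pm1$, and put $p=2^{-|U|}(1+\varepsilon\prod_{a\in S}a)$ with $0<\varepsilon<1$. Then

$$Z(p)=\tfrac12\left[(1+\varepsilon)^{\gamma}+(1-\varepsilon)^{\gamma}\right],\qquad \gamma=\sum_{T\supseteq S}u(T).$$

By strict convexity or concavity, $Z(p)=1$ forces $\gamma\in\{0,1\}$. Möbius inversion shows that $u$ is integral, and (b) applies. ∎

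Weighted geometric means of intrinsic factorizations never gain mass, by Hölder's inequality. They are not the only examples.

**Example 3.** The factorization

$$p(abcd)\left[\frac{p(ac)^3\,p(ad)^3\,p(cd)^3\,p(bc)\,p(bd)}{p(acd)^4\,p(bcd)\,p(ab)\,p(a)\,p(c)^2\,p(d)^2}\right]^{1/6}$$

never gains mass. Indeed, $p(abcd)$ absorbs $p(acd)$, $p(bcd)$, and $p(ab)$, while $p(ac)$ and $p(ad)$ absorb the rest. The inequality required by Theorem 2(a) is that of Zhang and Yeung [14]:

$$2I(c;d)\le I(a;b)+I(a;cd)+3I(c;d|a)+I(c;d|b).$$

This does not follow from Shannon's inequalities, so the factorization is not a geometric mean of intrinsic ones. With any exponent above $1/6$ absorption fails, and the mass is unbounded.

### 3.3. Factorizations That Never Lose Mass

Taking $q=p$ in Equation 3 shows that $F$ never loses mass if $g\ge0$ is an information inequality. In contrast with Theorem 2(a), this condition is not necessary.

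**Example 4.** Let $F(p)=p(a)\,p(b)\,p(c|abd)\,p(d|abc)$. Here $g<0$ when $a=b$ is a fair bit and $c,d$ are constant. Yet for fixed values of $a$ and $b$, writing $r=p(cd|ab)$, the last two factors sum to $\sum r(cd)^2/(r(c)r(d))$. This is at least one by the Cauchy–Schwarz inequality, so $F$ never loses mass.

In this example an intrinsic factorization has been altered inside the block $\{c,d\}$. We will show that this is the only mechanism available.

**Definition 4.** $F$ has *block form* if there are a DAG with a block decomposition, and real numbers $u_j(S)$ indexed by the cliques $S\subseteq K_j$, such that

$$F(p)=\prod_j\prod_{S}p(S|P_j)^{u_j(S)} \tag{5}$$

and, for every $j$, the following is an information inequality:

$$\sum_Su_j(S)H(S)\le\sum_{a\in K_j}H(a\,|\,pa(a)\cap K_j). \tag{6}$$

For the next three lemmas, assume that $F$ never loses mass and fix an absorption as in Equation 2.

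**Definition 5.** A set $\mathcal E$ of pairs $(X,Y)$ with $X\subsetneq Y$ is *admissible* if, for every positive jpd $r$ on any finite domains, there is a jpd $q$ on the same domains that agrees with $r$ on all pairs of $\mathcal E$ and has $g(q)\ge0$.

**Lemma 2.** *The set $\mathcal E_0$ of the pairs $(X_k,Y_k)$ is admissible.*

**Proof.** Fix a positive $r$ and a number $\lambda>0$, and put $\varphi_S(q)=H_q(S)+\lambda D_S(q\|r)$. Replace each domain by its $N$th power. A configuration is now a sequence $\xi$ of $N$ original configurations. Let $q^\xi$ be its empirical distribution, or *type*, and give $\xi$ the weight $\mu(\xi)=\exp(-N\varphi_U(q^\xi))$.

We use the standard estimates for types [15], with all errors uniform in $\xi$. The number of types is polynomial in $N$. If a type $q'$ satisfies $q'(S)=q^\xi(S)$, the restriction $\xi_S$ has $\exp(N[H_{q'}(U)-H_{q'}(S)]+o(N))$ extensions of type $q'$. Hence the marginal weight of $\xi_S$ is

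$$\mu(\xi_S)=\exp\Big(-N\big[H_{q^\xi}(S)+\lambda\min_{q'}D_U(q'\|r)\big]+o(N)\Big),$$

where the minimum is over those types.

This minimum is at least $D_S(q^\xi\|r)$. The jpd $q^\xi(S)\,r(U|S)$ attains that value, and it can be rounded to one of the types $q'$ by changing each entry by at most $1/N$. Since $D_U(\cdot\|r)$ is uniformly continuous,

$$\mu(\xi_S)=\exp(-N\varphi_S(q^\xi)+o(N)).$$

In particular, the total weight is $e^{o(N)}$. Let $p_N$ be $\mu$ normalized. Summing $F(p_N)$ type by type gives

$$1\le Z(p_N)\le\exp\Big(N\max_q\{g(q)-\lambda R_r(q)\}+o(N)\Big).$$

Thus for each $\lambda$ some $q_\lambda$ satisfies $g(q_\lambda)\ge\lambda R_r(q_\lambda)\ge0$. As $g$ is bounded, any limit point $q$ of $q_\lambda$ for $\lambda\to\infty$ has $g(q)\ge0$ and $R_r(q)=0$. By Equation 4, it agrees with $r$ on $\mathcal E_0$. ∎

The next lemma shows that two overlapping CPDs force agreement on more than themselves. Its rank argument uses edge-disjoint connected spanning subgraphs, as in the rigidity theory of frameworks [16].

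**Lemma 3.** *Let $\mathcal E\supseteq\mathcal E_0$ be admissible and let $(X,Y),(X',Y')\in\mathcal E$. If $Y\cap Y'$ is contained neither in $X$ nor in $X'$, then $\mathcal E'=\mathcal E\cup\{(X\cap X',Y)\}$ is admissible.*

**Proof.** Choose $a\in(Y\cap Y')-X$ and $b\in(Y\cap Y')-X'$, possibly equal. Number the configurations of $U-\{a,b\}$ as $z=0,\dots,t-1$.

*Large domains.* Suppose first that $a$ and $b$ have domain $\mathbb Z_m$ with $m\ge2t$. Let $q$ agree with $r$ on $\mathcal E$, and put $\alpha=q(X)/r(X)$ and $\beta=q(X')/r(X')$. Then $q(Y)=\alpha\,r(Y)$ and $q(Y')=\beta\,r(Y')$. Computing the marginal of $q$ on $\{a,b\}$ in both ways gives

$$\sum_z r\cdot(\alpha-\beta)=0\qquad\text{for all values of }a\text{ and }b. \tag{7}$$

Regard Equation 7 as a linear system in two unknown functions on the configurations of $U$, where $\alpha$ does not depend on $a$ and $\beta$ does not depend on $b$. The pairs with $\alpha=\beta$ are always solutions. For a suitable real array $r$ they are the only ones:

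- If $a$ and $b$ are the same variable, let $r$ be the indicator of $a=z$. The system then says that $\alpha(z)=\beta(z)$ for each $z$.
- Otherwise, let $r$ be the indicator of $b-a\in\{2z,2z+1\}$. The system then says that $\alpha(b,z)=\beta(a,z)$ for these pairs of values. For each $z$ the pairs form one cycle through all $2m$ values of $a$ and $b$, so $\alpha=\beta$.

A suitable minor of the system is therefore a nonzero homogeneous polynomial in $r$. Consequently Equation 7 forces $\alpha=\beta$ for a dense set of positive jpds $r$.

For such an $r$, take the $q$ provided by the admissibility of $\mathcal E$. The function $\alpha=\beta$ depends only on $X$ and only on $X'$, hence only on $X\cap X'$. Marginalizing $q(Y)=\alpha\,r(Y)$ gives $q(X\cap X')=\alpha\,r(X\cap X')$, so $q$ agrees with $r$ on $(X\cap X',Y)$. Agreement and the inequality $g(q)\ge0$ are preserved under limits. By compactness, a suitable $q$ exists for every positive $r$ on these domains.

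*Arbitrary domains.* Add new values to $a$ and $b$, at least one each, until both have $m\ge2t$ values. Obtain a positive jpd $r_\delta$ by sampling from $r$ and then, independently for each variable in $\{a,b\}$, replacing its value with probability $\delta$ by a uniformly chosen new value. By the first part, some $q_\delta$ with $g(q_\delta)\ge0$ agrees with $r_\delta$ on $\mathcal E'$.

There is a $k$ with $a\in Y_k-X_k$. Under $r_\delta$, the value of $a$ is new with probability $\delta$ given any configuration of $X_k$. By agreement, it is new with probability $\delta$ under $q_\delta$. The same holds for $b$. A limit point of $q_\delta$ as $\delta\to0$ is therefore a jpd on the original domains. It agrees with $r$ on $\mathcal E'$ and has $g\ge0$. ∎

**Lemma 4.** *$F$ has block form. Moreover, each pair $(X_k,Y_k)$ belongs to one block $j$, in the sense that $P_j\subseteq X_k$ and $Y_k-P_j$ is a clique in $K_j$. The $j$th factor of Equation 5 is the product of the corresponding factors of Equation 2.*

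**Proof.** Let $\mathcal E\supseteq\mathcal E_0$ be a maximal admissible set. It is closed under the operation of Lemma 3. It also contains $(X,Y')$ whenever $(X,Y)\in\mathcal E$ and $X\subsetneq Y'\subseteq Y$, because agreement survives marginalization.

*Step 1: the blocks.* For each variable $a$, choose a pair $(X,Y)\in\mathcal E$ with $a\in Y-X$ and $X$ minimal, and write $P(a)=X$. Lemma 3 and minimality give

$$(X,Y)\in\mathcal E,\ a\in Y-X\quad\Longrightarrow\quad P(a)\subseteq X\ \text{ and }\ (P(a),Y)\in\mathcal E. \tag{8}$$

In this situation let $b\in Y-P(a)$. Equation 8 applied to $b$ gives $P(b)\subseteq P(a)$ and $(P(b),Y)\in\mathcal E$. Applied again to $a$, it gives $P(a)\subseteq P(b)$. So $P$ is constant on $Y-P(a)$.

Let the blocks $K_j$ be the classes of variables with the same set $P(a)$, and call that set $P_j$. Let $\mathcal C_j$ consist of the nonempty $S\subseteq K_j$ with $(P_j,P_j\cup S)\in\mathcal E$. This family contains all singletons of $K_j$ and is closed under nonempty subsets.

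For each $k$ we have found a $j$ with $P_j\subseteq X_k$ and $Y_k-P_j\in\mathcal C_j$. Write $p(Y_k|X_k)=p(Y_k|P_j)/p(X_k|P_j)$ and collect terms. This gives Equation 5 with $S$ ranging over $\mathcal C_j$, and

$$\sum_{S\ni a}u_j(S)=1\qquad\text{for } a\in K_j. \tag{9}$$

*Step 2: the blocks can be ordered.* Draw an edge to each $a$ from every member of $P(a)$. Suppose $b\in P(a)$ and $a\in P(b)$. Lemma 3 applies to $(P(a),P(a)\cup\{a\})$ and $(P(b),P(b)\cup\{b\})$. Since $b\notin P(a)\cap P(b)$, its conclusion contradicts the minimality of $P(a)$.

So a shortest directed cycle, if there is one, has length at least three. Each of its nodes has only its predecessor as a parent on the cycle, and in particular the nodes lie in different blocks. Make all other variables one-valued. By Equations 5 and 9, $F$ becomes the factorization of the cycle, which can lose mass by Example 1.

Hence there is no cycle. Order the blocks by their first appearance in a topological ordering of the variables. Then each $P_j$ lies in earlier blocks.

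*Step 3: the blocks are chordal.* Make the variables outside $K_j$ one-valued. Admissibility says that for every positive jpd $r$ on $K_j$ there is a $q$ with

$$q(S)=r(S)\ \text{ for all } S\in\mathcal C_j,\qquad H_q(K_j)\ge\sum_Su_j(S)H_r(S). \tag{10}$$

By compactness this also holds when $r$ is not positive.

Let $\Gamma_j$ be the graph on $K_j$ whose edges are the two-element members of $\mathcal C_j$. We claim that $\Gamma_j$ is chordal and that $\mathcal C_j$ is its set of cliques. If not, there is a set $C=\{c_1,\dots,c_n\}$ of one of the following two kinds. For each kind we define a number $\ell<n$, a jpd $r$, and a nonnegative quadratic form $Q$. The use of convexity is borrowed from Behrend's construction [17].

- $C$ is a minimal clique outside $\mathcal C_j$, so $n\ge3$. Put $\ell=n-1$. Let $c_1,\dots,c_{n-1}$ be independent and uniform on $\{1,\dots,m\}$, and let $c_n=-(c_1+\dots+c_{n-1})$. Put $Q=(c_1+\dots+c_n)^2$.
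- $C$ is a chordless cycle, in this order, with $n\ge4$. Put $\ell=2$. Let $c_i=s+it$, with $s,t$ independent and uniform on $\{1,\dots,m\}$. Put $Q=\sum_{i<n}(c_{i+1}-c_i)^2-(c_n-c_1)^2/(n-1)$. By the Cauchy–Schwarz inequality, $Q\ge 0$, with equality only on arithmetic progressions.

Let the domain of $c_i$ be the set of its at most $(n+1)m$ possible values, and make the variables outside $C$ one-valued. Any $\ell$ of the $c_i$ have joint entropy $\ell\log m$. By subadditivity, $H_r(T)=|T|\log m+O(1)$ whenever $T\subseteq C$ and $|T|\le\ell$. Every $S\in\mathcal C_j$ meets $C$ in at most $\ell$ variables, so Equations 9 and 10 give

$$H_q(K_j)\ge n\log m-O(1).$$

On the other hand, the variables in each monomial of $Q$ form a member of $\mathcal C_j$. Thus $Q$ has the same mean under $q$ as under $r$, namely zero. So $q$ is supported on $Q=0$, where $\ell$ variables determine the rest, and $H_q(K_j)\le\ell\log m+O(1)$. For large $m$ this is a contradiction, which proves the claim.

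*Step 4: the inequality.* Orient each $\Gamma_j$ acyclically without v-structures, using (B), and add all edges from $P_j$ to $K_j$. This gives a DAG with the required block decomposition. For $r$ and $q$ as in Equation 10,

$$\sum_Su_j(S)H_r(S)\le H_q(K_j)\le\sum_{a\in K_j}H_q(a\,|\,pa(a)\cap K_j)=\sum_{a\in K_j}H_r(a\,|\,pa(a)\cap K_j).$$

The last step holds because each set $\{a\}\cup(pa(a)\cap K_j)$ is a clique. This is Equation 6. ∎

We can now state the main result.

**Theorem 3.** *An absorbable marginal factorization never loses mass if and only if it has block form. Otherwise its mass takes arbitrarily small positive values.*

**Proof.** Necessity is Lemma 4, and the last sentence follows from multiplicativity.

For sufficiency we glue marginals along a chordal graph, as Kopparty and Rossman [18] do to bound homomorphism counts. Fix $j$ and a configuration of $P_j$. Put $r=p(K_j|P_j)$ and $q=\prod_{a\in K_j}r(a\,|\,pa(a)\cap K_j)$. By (B), $q$ and $r$ have the same marginals on cliques. Jensen's inequality under $q$ and Equation 6 give

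$$\log\sum_{K_j}\prod_Sr(S)^{u_j(S)}\ \ge\ \sum_{a\in K_j}H_r(a\,|\,pa(a)\cap K_j)-\sum_Su_j(S)H_r(S)\ \ge\ 0.$$

So the $j$th factor of Equation 5 sums to at least one over the configurations of $K_j$. Earlier factors do not involve $K_j$. Summing out the blocks from last to first gives $Z(p)\ge1$. ∎

## 4. AN APPLICATION TO DIRECTED GRAPHS WITH CYCLES

Theorem 3 refers to the validity of information inequalities, which is difficult to test in general. For the factorization of a directed graph, it can be replaced by a purely graphical condition.

### 4.1. The Motivation

By Example 2, every directed graph with a cycle can gain mass. Whether it can lose mass is less evident from its appearance.

**Example 5.** The path $a,b,c$ with edges in both directions gives the pseudolikelihood $p(a|b)\,p(b|ac)\,p(c|b)$. Let each variable have three values. Give weight $1$ to the configurations with $a=c\ne b$, weight $\delta$ to those with $a=b\ne c$, and weight $\delta^2$ to the others, and normalize. As $\delta\to0$, each of the six configurations of the first kind contributes $1/8$ and the other contributions vanish. The mass tends to $3/4$.

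**Example 6.** The graph with factorization $p(a|bc)\,p(c|b)\,p(b|ad)\,p(d|a)$ contains the cycle $a\to d\to b\to c\to a$. Rewriting it in marginals and absorbing differently gives $p(a|b)\,p(b|a)\,p(c|ab)\,p(d|ab)$. This never loses mass, by the Cauchy–Schwarz inequality as in Example 4.

The difference between the two graphs is explained by compelled edges.

### 4.2. The Criterion

Call a node of a clique *terminal* if all the other nodes of the clique are its parents.

**Lemma 5.** *Let a directed graph $\mathcal G$ and a DAG $\mathcal D$ have the same skeleton $\Gamma$ and no v-structures. If every clique has a terminal node in $\mathcal G$, then*

$$\sum_aH(a|pa_{\mathcal G}(a))\le\sum_aH(a|pa_{\mathcal D}(a))$$

*is an information inequality.*

**Proof.** By (A), the right side depends only on $\Gamma$; call it $h(\Gamma)$. We use induction on the number of nodes, the empty graph being trivial. Let $s$ be a simplicial node, and let $C$ consist of $s$ and its neighbors. Orienting $\Gamma$ with $s$ last shows that $h(\Gamma)=h(\Gamma-s)+H(s|C-s)$.

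Repeatedly removing terminal nodes orders $C$ as $v_1,\dots,v_n$ with $\{v_1,\dots,v_{l-1}\}\subseteq pa_{\mathcal G}(v_l)$ for all $l$. Let $s=v_i$. For $l>i$, the node $v_l$ and its parents form a clique containing $s$, so they lie in $C$.

Define $\mathcal G'$ on the nodes other than $s$. For $l>i$, give $v_l$ the parents $\{v_1,\dots,v_{l-1}\}-s$. Give every other node $a$ the parents $pa_{\mathcal G}(a)-s$. Then

$$\sum_{l\ge i}H(v_l|pa_{\mathcal G}(v_l))\le H(C)-H(v_1\cdots v_{i-1})=H(s|C-s)+\sum_{l>i}H(v_l|pa_{\mathcal G'}(v_l)),$$

and the terms of the other nodes do not decrease on passing to $\mathcal G'$.

It remains to check that the induction hypothesis applies to $\mathcal G'$. Each node still forms a clique of $\Gamma-s$ with its parents. Let $B$ be a clique of $\Gamma-s$, with terminal node $v$ in $\mathcal G$. If $v$ is not one of the $v_l$ with $l>i$, it remains terminal. Otherwise $B\subseteq C$, and the last node of $B$ in the ordering is terminal in $\mathcal G'$. In particular, $\mathcal G'$ has skeleton $\Gamma-s$ and no v-structures. ∎

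**Theorem 4.** *The factorization of a directed graph $\mathcal G$ never loses mass if and only if there is a DAG $\mathcal D$ such that:*

*(i) $\mathcal G$ and $\mathcal D$ have the same skeleton and the same v-structures;*

*(ii) $\mathcal G$ does not contain the reverse of any compelled edge of $\mathcal D$;*

*(iii) every clique has a terminal node in $\mathcal G$.*

**Proof.** Suppose (i)–(iii) hold, and take the block decomposition of $\mathcal D$ given by (C). Edges between blocks are compelled, so in $\mathcal G$ too the parents of $a\in K_j$ outside $K_j$ are exactly $P_j$. Neither graph has a v-structure inside a block. Thus the factorization of $\mathcal G$ has the shape of Equation 5, and Lemma 5 gives Equation 6. Theorem 3 applies.

Conversely, apply Lemma 4 to the absorption $\prod_ap(a|pa_{\mathcal G}(a))$, and let $\mathcal D$ be the resulting DAG. In both graphs, the parents of $a\in K_j$ are $P_j$ together with nodes of $K_j$ that form a clique of $\mathcal D$ with $a$. Equation 6 reads

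$$\sum_{a\in K_j}H(a\,|\,pa_{\mathcal G}(a)\cap K_j)\le\sum_{a\in K_j}H(a\,|\,pa_{\mathcal D}(a)\cap K_j).$$

Let $B\subseteq K_j$ be a clique of $\mathcal D$ with at least two nodes. Let its variables be uniform on the bit strings of even parity, and make the others constant. On either side, a node of $B$ contributes $0$ if it is terminal and $\log2$ if not. Since $B$ has a terminal node in $\mathcal D$, it has one in $\mathcal G$.

The case $|B|=2$ shows that the skeletons coincide. In both graphs, the nonadjacent pairs of parents of $a\in K_j$ are then the nonadjacent pairs in $P_j$. This proves (i).

For an arbitrary clique $B$, let $K_j$ be the last block it meets. Then $B-K_j\subseteq P_j$, so a terminal node of $B\cap K_j$ is terminal in $B$. This proves (iii).

Finally, by (A) and (B), every edge inside a block can be reversed by reorienting that block. Compelled edges therefore run between blocks, where $\mathcal G$ and $\mathcal D$ coincide. This proves (ii). ∎

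**Corollary 1.** *The pseudolikelihood of an undirected graph never loses mass if and only if the graph is a disjoint union of complete graphs.*

**Proof.** Direct every edge both ways. A disjoint union of complete graphs satisfies (i)–(iii) with any acyclic orientation as $\mathcal D$. Any other graph has an induced path on three nodes. This gives a v-structure, whose edges are compelled in every $\mathcal D$ satisfying (i), so (ii) fails. ∎

### 4.3. The Complexity of the Test

The criterion can be checked in polynomial time. Orient the skeleton edges that occur in v-structures of $\mathcal G$, rejecting if an edge receives both directions. The algorithm of Dor and Tarsi [19] then finds a DAG satisfying (i) or reports that none exists. All such DAGs are equivalent, and Chickering's algorithm [20] lists their compelled edges, which decides (ii).

Once (i) and (ii) hold, (iii) needs checking only inside the blocks of (C). A chordal block has at most as many maximal cliques as nodes. All nonempty subsets of a maximal clique have terminal nodes exactly when its one-way edges contain no directed cycle.

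**Remark.** The algorithm for compelled edges in Ref. 1 should not be substituted here, because it can miss some. The DAG with factorization $p(a)p(b)p(c|ab)p(d|abc)p(e|abd)$ has intrinsic factorization

$$\frac{p(a)\,p(b)\,p(abcd)\,p(abde)}{p(ab)\,p(abd)}.$$

Each denominator has two candidate numerators, so that algorithm returns no edges, although $\langle a,c\rangle$ and $\langle b,c\rangle$ form a v-structure. The characterization of equivalence in Ref. 1 is unaffected.

## 5. CONCLUSION

Intrinsic factorizations are the only marginal factorizations that preserve mass. A factorization avoids gaining mass exactly when it is absorbable and satisfies one information inequality. An absorbable factorization avoids losing mass exactly when it is a Bayesian network modified inside its blocks, and for directed graphs this can be read from v-structures, compelled edges, and cliques.

One case is not settled here. Factorizations that cannot be absorbed have unbounded mass, but some of them never lose mass. An example is $p(a)^2p(b)^2/p(ab)$, which has mass at least one by the Cauchy–Schwarz inequality and does not have block form. Their classification remains open.
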